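\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Minimal Families of Permutations]{Minimal Families of Permutations for Averages of Order Statistics and Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many permutations are needed to reproduce the average of $\|(a_{i\pi(i)})_i\|$ over the symmetric group, up to a factor $1+\eps$ and for all $n\times n$ matrices at once. For the sums of the largest order statistics, the order is $\eps^{-2}n\log n$ if $n^{-1/50}\le\eps\le1$. For all symmetric norms simultaneously, it is $\eps^{-2}n\log^2n+\exp(\Theta(\eps^{-1/2}))$ if $n^{-2}\le\eps\le1$. As an application, we find the order for each Lorentz norm $\ell_{p,q}$, $1<p<\infty$, when a sufficiently large constant factor is allowed.
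\end{abstract}

\maketitle

\section{Introduction and Main Results}

Averages over permutations have been a basic tool in the study of symmetric Banach spaces since the work of S.~Kwapie\'n and C.~Sch\"utt \cite{KS1,KS2}. Let $I=\{1,\dots,n\}$, $n\ge3$. For $a\in\R^{n\times n}$ and $g:I\to I$, put $a(g)=(a_{ig(i)})_{i\in I}$. Let $s(j)$ be the $j$-th largest of the absolute values of the entries of $a$, and let $\|x\|_{(k)}$ be the sum of the $k$ largest of the numbers $|x_i|$. Extending the case $k=1$ of Kwapie\'n and Sch\"utt, R.~Lechner, M.~Passenbrunner and J.~Prochno \cite{LPP1} proved that
\begin{equation}\label{eq:LPP}
\frac1{|G|}\sum_{g\in G}\|a(g)\|_{(k)}\simeq\frac1n\sum_{j=1}^{kn}s(j),\qquad 1\le k\le n.
\end{equation}
Here $G$ is any family of maps for which each $g(i)$ is uniformly distributed and any two different events $\{g(i)=j\}$ occur together with probability at most $C_G/n^2$. The constants depend only on $C_G$. Averages of general symmetric norms were studied in \cite{MSS,Ju}.

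The hypothesis on pairs forces $|G|\ge n^2/C_G$, and a family of $n^2$ maps satisfying it was given in \cite{LPP2} for prime powers $n$. We ask how many maps the \emph{conclusion} requires, and whether this number depends on the norm that is averaged.

In what follows, $\Omega$ is either the symmetric group $\mathfrak S_n$ or the set $I^I$ of all maps, and $\Pro$, $\E$ refer to the normalized counting measure on $\Omega$. A norm on $\R^n$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Given a class $\mathcal N$ of such norms and $D>1$, we call a probability measure $\mu$ on $\Omega$ a \emph{$D$-model for $\mathcal N$} if
\begin{equation}\label{eq:model}
D^{-1}\,\E\|a(g)\|\le\int\|a(g)\|\dif\mu(g)\le D\,\E\|a(g)\|
\end{equation}
for all $a\in\R^{n\times n}$ and all norms in $\mathcal N$. Let $m_n(\mathcal N,D)$ be the least cardinality of the support of a $D$-model. We write $\mathcal S$ for the class of all symmetric norms and $\mathcal K$ for the class of the norms $\|\cdot\|_{(k)}$, $1\le k\le n$. The answer for these two classes is as follows.

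\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for $n^{-2}\le\eps\le1$,
\[
c\Big(\frac{n\log^2n}{\eps^2}+e^{c/\sqrt\eps}\Big)\le m_n(\mathcal S,1+\eps)\le C\Big(\frac{n\log^2n}{\eps^2}+e^{C/\sqrt\eps}\Big).
\]
\end{thm}

\begin{thm}\label{thm:order}
For $n^{-1/50}\le\eps\le1$ we have, with absolute constants,
\[
m_n(\mathcal K,1+\eps)\simeq\frac{n\log n}{\eps^2}.
\]
For every $D>1$ we have $m_n(\mathcal K,D)\simeq n\log n$, with constants depending only on $D$.
\end{thm}

The lower bounds allow arbitrary weights. The upper bounds are attained by random samples with equal weights, and we do not give explicit families.

\begin{example}
Let $\Omega=\mathfrak S_n$. A sample of size $Cn\log n$ has no repetitions with probability tending to one. Hence \eqref{eq:LPP} holds, with absolute constants, for a set of $O(n\log n)$ permutations, and this order is optimal. By Theorem \ref{thm:main}, polynomially many permutations reproduce all symmetric norms up to $1+\eps_n$ if and only if $\eps_n\gtrsim(\log n)^{-2}$.
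\end{example}

\begin{example}
Let $\Omega=I^I$, so that $a(g)$ has independent coordinates. For fixed $\eps$, a probability space with $O(n\log^2n)$ points reproduces, up to $1+\eps$, the expectation of every symmetric norm of every such vector. Already pairwise independence of the uniformly distributed variables $g(i)$ would require $n^2$ points.
\end{example}

The previous upper bounds known to us are at least quadratic in $n$. Besides \cite{LPP2}, there is the sparsification theorem of Jambulapati, Lee, Liu and Sidford \cite{JLLS}. On the $n^2$-dimensional space of matrices it gives $O(\eps^{-2}n^2\log(n/\eps)\log^{5/2}n)$ maps for one norm at a time. Bounds that are linear in the dimension, like that of Reis and Rothvoss \cite{RR} for subspaces of $\ell_1$, would still be quadratic here.

The closest work in spirit is that of Radhakrishnan and Ta-Shma \cite{RT}. If each position of the matrix is joined to the maps passing through it, Theorem \ref{thm:order} becomes an analogue of their degree bounds for dispersers and extractors. Its upper estimate is a union bound of the kind customary there. A second logarithm caused by many scales also occurs in their work on superconcentrators. The difficulty in Theorem \ref{thm:main} is that a general symmetric norm is not additive over the level sets of the matrix, so that matrices of zeros and ones no longer suffice.

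In \cite{LPP1}, estimate \eqref{eq:LPP} was transferred to $\ell_p$ by real interpolation. We treat the whole real interpolation scale between $\ell_1$ and $\ell_\infty$, that is, the Lorentz norms
\[
\|x\|_{p,q}=\Big(\sum_{k=1}^n\frac1k\big(k^{1/p-1}\|x\|_{(k)}\big)^q\Big)^{1/q},\qquad \|x\|_{p,\infty}=\max_k k^{1/p-1}\|x\|_{(k)}.
\]
They fill the gap between $n\log n$ and $n\log^2n$.

\begin{thm}\label{thm:lorentz}
Let $1<p<\infty$ and $1\le q\le\infty$. There is $D_0=D_0(p,q)$ such that for all $D\ge D_0$
\[
m_n(\{\|\cdot\|_{p,q}\},D)\simeq
\begin{cases}
n\log n,& q\le p,\\[1mm]
n(\log n)^{2-p/q}/\log\log n,& p<q<\infty,\\[1mm]
n\log^2n,& q=\infty,
\end{cases}
\]
with constants depending only on $p,q,D$. The lower estimates hold for all $D>1$.
\end{thm}

Section \ref{sec:prelim} collects the tools. In Section \ref{sec:lower} we prove the lower bounds in Theorems \ref{thm:main} and \ref{thm:order}, mainly by constructing random matrices that are biased towards some members of a given family. Section \ref{sec:upper} proves the upper bounds by chaining and an entropy estimate. Theorem \ref{thm:lorentz} is proved in Section \ref{sec:lorentz}.

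\section{Notation and Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, as are the constants implicit in $\lesssim$ and $\simeq$. A \emph{dyadic} number is one of $1,2,4,\dots$. We use $\bP$ and $\bE$ for auxiliary randomness, and $x^*$ for the decreasing rearrangement of $(|x_i|)$. All matrices may be assumed non-negative.

The elements of $I\times I$ are called \emph{cells}, and maps are identified with their graphs. For a set $S$ of cells let $X_S(g)=|S\cap g|$, so that $\E X_S=|S|/n$. Following \cite{LPP1}, we describe a matrix by its rearrangement $s$ and a bijection $h:\{1,\dots,n^2\}\to I\times I$ with $a(h(j))=s(j)$. For $t\in\{\frac1n,\frac2n,\dots,n\}$ put
\[
S_t=h(\{1,\dots,tn\}),\qquad X_t=X_{S_t},\qquad \Delta_t=s(tn)-s(tn+1),
\]
where $s(n^2+1)=0$. Sums and maxima over $t$ are restricted to these values. If $2K>n$, then $X_{2K}$ means $X_n$. Since $a=\sum_t\Delta_t\one_{S_t}$, we have
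\begin{equation}\label{eq:layer}
\|a(g)\|_{(k)}=\sum_t\Delta_t\min(X_t,k),\qquad A_k:=\frac1n\sum_{j=1}^{kn}s(j)=\sum_t\Delta_t\min(t,k).
\end{equation}
We shall compare these sums by means of
\begin{equation}\label{eq:min}
|\min(x,k)-\min(t,k)|\le\min(t,k)\,|x/t-1|,\qquad x\ge0.
\end{equation}

We use three known results. First, \cite[Theorem 1.1]{LPP1} gives, for both choices of $\Omega$,
\begin{equation}\label{eq:lppused}
\E\|a(g)\|_{(k)}\ge A_k/800.
\end{equation}
Second, Ky Fan's dominance principle \cite[Chapter IV]{Bh} says that if $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$, then $\|x\|\le\|y\|$ for every symmetric norm. Third, if $X=\sum_ib_{ig(i)}$ with $0\le b_{ij}\le1$, then
\begin{equation}\label{eq:chatterjee}
\Pro(|X-\E X|\ge u)\le2\exp\Big(-\frac{u^2}{4\E X+2u}\Big),\qquad u>0.
\end{equation}
This is \cite[Proposition 1.1]{Ch} for $\mathfrak S_n$, and follows from Bernstein's inequality for $I^I$.

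Finally, $k\le n$ given cells lie on $g$ with probability at most $(n-k)!/n!\le(e/n)^k$. Therefore
\begin{equation}\label{eq:factorial}
\E\binom{X_S}{k}\le\frac{(e\lambda)^k}{k!},\qquad\lambda=|S|/n,\quad k\ge1.
\end{equation}

\section{The lower bounds}\label{sec:lower}

Let $\mu$ be a $D$-model for at least one symmetric norm, let $G$ be its support, and write $|G|=dn$. Testing \eqref{eq:model} on a matrix with one non-zero entry gives
\begin{equation}\label{eq:marginal}
\mu(\{g:v\in g\})\le D/n\qquad\text{for every cell }v.
\end{equation}
In Subsections \ref{sub:key} and \ref{sub:log} we assume that $n$ is large in terms of an upper bound for $D$, and that $d\le\sqrt n$. The lower bounds proved there are trivial otherwise. Call a cell \emph{light} if it lies on at most $2d$ members of $G$. On average a cell lies on $d$ members, so at least $n^2/2$ cells are light.

\subsection{The key ingredients}\label{sub:key}

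The first lemma says that if $G$ is small, then the size of $S\cap g$ can be multiplied by an independent random factor for each $g\in G$, with almost no effect on a typical $g\in\Omega$.

\begin{lemma}\label{lem:tilt}
Let $V$ be a set of at least $n^{39/20}$ light cells, $n^{1/5}\le K\le n^{4/5}$, and $0<\beta\le1$. Let $(\zeta_g)_{g\in G}$ be independent copies of a random variable $\zeta\ge0$ with
\begin{equation}\label{eq:budget}
\bE\zeta=1,\qquad d\log\bE\zeta^{1+\beta}\le\frac\beta{40}\log n.
\end{equation}
Then there are a random set $S\subseteq V$ and functions $Y_g\ge0$ of $(\zeta_{g'})_{g'\ne g}$ such that $\bE\int Y_g\dif\mu\le D$ and $N=X_S/K$ satisfies
\[
\bE\int|N(g)-\zeta_gY_g|\dif\mu(g)+\bE\,\E|N-1|\le CDn^{-\beta/40}.
\]
\end{lemma}

\begin{proof}
For $v\in V$ let $W_v=\prod_{g\in G,\,g\ni v}\zeta_g$ and $\widetilde W_v=\min(W_v,n^{1/10})$. Then $\bE W_v=1$ and, since $v$ is light, $\bE W_v^{1+\beta}\le n^{\beta/20}$. Thus
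\begin{equation}\label{eq:trunc}
\bE(W_v-\widetilde W_v)\le n^{-\beta/10}\,\bE W_v^{1+\beta}\le n^{-\beta/20}.
\end{equation}
Given $(\zeta_g)$, put each $v\in V$ into $S$ independently with probability $Kn\widetilde W_v/|V|\le1$. For $g\in G$ define
\[
Y_g=\frac n{|V|}\sum_{v\in g\cap V}\ \prod_{g'\in G\setminus\{g\},\,g'\ni v}\zeta_{g'},\qquad\text{so that}\qquad\zeta_gY_g=\frac n{|V|}\sum_{v\in g\cap V}W_v.
\]
By \eqref{eq:marginal}, $\bE\int Y_g\dif\mu\le D$. Given $(\zeta_g)$, the variable $N(g)$ has mean $\frac n{|V|}\sum_{v\in g\cap V}\widetilde W_v$ and variance at most $\zeta_gY_g/K$. By \eqref{eq:marginal} and \eqref{eq:trunc},
\[
\bE\int|N(g)-\zeta_gY_g|\dif\mu\le Dn^{-\beta/20}+\sqrt{D/K}.
\]

Next, \eqref{eq:trunc} gives $\bE\,\E N\ge1-n^{-\beta/20}$. The variables $\widetilde W_v$ and $\widetilde W_{v'}$ are independent unless a member of $G$ contains both cells. For given $v$ this happens for at most $2dn$ cells $v'$, and then $\bE\widetilde W_v\widetilde W_{v'}\le n^{1/10}$. Two different cells lie on a random $g\in\Omega$ with probability at most $1/(n(n-1))$. Hence
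\[
\bE\,\E N^2\le\frac1K+\frac n{n-1}\Big(1+\frac{2dn^{11/10}}{|V|}\Big)\le1+Cn^{-1/5}.
\]
It follows that $\bE\,\E(N-1)^2\le Cn^{-\beta/20}$.
\end{proof}

We now use many scales at once. Put
\[
R=\lfloor\tfrac14\log_2n\rfloor,\qquad K_r=4^r\lceil n^{1/5}\rceil,\quad1\le r\le R.
\]

\begin{lemma}\label{lem:scales}
Suppose that $0<\eta\le R$ and
\begin{equation}\label{eq:small}
d\,\eta\log(1+\eta)\le\frac{R\log n}{160}.
\end{equation}
Then there are disjoint random sets of cells $B_1,\dots,B_R$, a random map $\gamma$ with law $\mu$ that is independent of these sets, and random variables $\xi_r\in\{0,1\}$, $Y_r\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item The $\xi_r$ are independent, $\bP(\xi_r=1)=1/R$, and $(\xi_r)_r$ is independent of $(Y_r)_r$.
\item The functions $N_r=X_{B_r}/K_r$ satisfy, uniformly in $\eta$ and for bounded $D$,
\[
\sum_{r=1}^R\Big(\bE|N_r(\gamma)-(1+\eta\xi_r)Y_r|+\bE\,\E|N_r-1|\Big)=o\big((\log n)^{-3}\big).
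\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=(1+\eta\xi)/(1+\eta/R)$, where $\xi$ is a Bernoulli variable with mean $1/R$. If $\eta\le3$, take $\beta=1$ and note that $\bE\zeta^2\le1+\eta^2/R$. If $\eta>3$, take $\beta=1/\log(1+\eta)$ and note that $\bE\zeta^{1+\beta}\le1+e(1+\eta)/R$. In both cases
\[
\log\bE\zeta^{1+\beta}\le4\beta\eta\log(1+\eta)/R,
\]
so \eqref{eq:budget} holds. Apply Lemma \ref{lem:tilt} independently to $R$ disjoint sets of $\lfloor n^2/(2R)\rfloor$ light cells, with $K=K_r$. This gives $B_r$, $\xi_{r,g}$ and $Y_{r,g}$. Choose $\gamma$ independently, and put $\xi_r=\xi_{r,\gamma}$ and $Y_r=Y_{r,\gamma}/(1+\eta/R)$.

Given $\gamma$, the vector $(\xi_r)_r$ is independent of $(Y_r)_r$, and its law does not depend on $\gamma$. This proves (i). The sum in (ii) is at most $CDRn^{-\beta/40}$, and $\beta\ge1/\log(1+R)$.
\end{proof}

Two observations will be used with this lemma. Let $\tau$ be the first $r$ with $\xi_r=1$, and $\tau=\infty$ if there is none. Then $\tau$ is independent of $(Y_r)_r$, and $\bP(\tau\le R)\ge1/2$. Next, let $a=\sum_ru_r\one_{B_r}$ with $u_1>\dots>u_R>0$. Let $\bar x\in\R^n$ have $K_r$ coordinates equal to $u_r$ for each $r$, and zeros elsewhere. Comparing level sets and using Ky Fan's principle, we get $\|a(g)\|\le\max(1,N_1(g),\dots,N_R(g))\|\bar x\|$ for every symmetric norm. Hence
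\begin{equation}\label{eq:true}
\bE\,\E\|a(g)\|\le\big(1+o((\log n)^{-3})\big)\|\bar x\|.
\end{equation}

\subsection{The logarithmic factors}\label{sub:log}

\begin{proof}[Proof of the lower estimates in Theorem \ref{thm:order}]
Let $\mu$ be a $D$-model for $\mathcal K$. Apply Lemma \ref{lem:tilt} to all light cells, with $K=\lceil\sqrt n\rceil$ and $\beta=1$. Since $\|\one_S(g)\|_{(K)}=K\min(N(g),1)$, every $\zeta$ satisfying \eqref{eq:budget} obeys
\begin{equation}\label{eq:onescale}
\bE\int\min(\zeta_gY_g,1)\dif\mu\ge D^{-1}-CDn^{-1/40}.
\end{equation}
If $\zeta=2D$ with probability $1/(2D)$ and $\zeta=0$ otherwise, the left side is at most $1/(2D)$. So \eqref{eq:budget} fails, that is, $d>\log n/(40\log2D)$.

Now let $D=1+\eps$ with $n^{-1/50}\le\eps\le1/8$, and let $\zeta=1\pm8\eps$ with equal probabilities. The left side of \eqref{eq:onescale} is at most $\frac12+\frac12(1-8\eps)(1+\eps)\le1-3\eps$, while the right side is at least $1-2\eps$. Thus $64\eps^2d>\frac1{40}\log n$. For $1/8<\eps\le1$ use the first case with $D=2$.
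\end{proof}

A Marcinkiewicz norm detects an excess at any one of the $R$ scales. This produces the second logarithm.

\begin{proposition}\label{prop:twologs}
If $(\log n)^{-3}\le\eps\le1/200$, then $m_n(\mathcal S,1+\eps)\gtrsim\eps^{-2}n\log^2n$.
\end{proposition}

\begin{proof}
Let $\mu$ be a $(1+\eps)$-model for $\mathcal S$ and $\eta=200\eps$. We assume \eqref{eq:small} and derive a contradiction. Define $a$ and $\bar x$ as above with $u_r=2^{-r}$, and let
\[
\|x\|=\max_k\|x\|_{(k)}/\|\bar x\|_{(k)}.
\]
Applying \eqref{eq:model} to $\one_{B_r}$ and $\|\cdot\|_{(K_r)}$ gives $\bE(1-N_r(\gamma))_+\le\eps+o(\eps)$. Restricting to $\{\xi_r=0\}$ and using Lemma \ref{lem:scales}, we obtain
\begin{equation}\label{eq:Y}
\bE(1-Y_r)_+\le2\eps.
\end{equation}
By \eqref{eq:true} and \eqref{eq:model}, $\bE\|a(\gamma)\|\le1+\eps+o(\eps)$. Moreover, $\|a(\gamma)\|\ge1$ unless $N_1(\gamma)=0$, which has probability at most $\eps+o(\eps)$. Therefore
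\begin{equation}\label{eq:excess}
\bE(\|a(\gamma)\|-1)_+\le3\eps.
\end{equation}

Fix $r$ and put
\[
u=2^{-r-1},\qquad H=\sum_{j\le r}(2^{-j}-u)K_j,\qquad w_{rj}=(2^{-j}-u)K_j/H.
\]
The weights $w_{rj}$, $j\le r$, sum to one, and $w_{rr}\ge1/4$. Let $U_r=\sum_{j\le r}w_{rj}N_j(\gamma)$ and $k=\sum_{j\le r}X_{B_j}(\gamma)$. If $U_r>1$, then $k\ge1$ and
\[
\|a(\gamma)\|_{(k)}=ku+U_rH,\qquad\|\bar x\|_{(k)}\le ku+H,\qquad ku\le U_rH.
\]
Hence $\|a(\gamma)\|-1\ge(U_r-1)/(U_r+1)$. In all cases we get $3(\|a(\gamma)\|-1)_+\ge\min(U_r-1,1)$. Since $\eta\le1$, on the event $\{\tau=r\}$ this minimum is at least
\[
\frac\eta4-2\sum_{j\le r}w_{rj}(1-Y_j)_+-\sum_{j\le R}|N_j(\gamma)-(1+\eta\xi_j)Y_j|.
\]
Integrate over $\{\tau=r\}$ and sum over $r$. The independence of $\tau$ and $(Y_j)_j$, together with \eqref{eq:Y} and \eqref{eq:excess}, yields $9\eps\ge\eta/8-4\eps-o(\eps)$. This is false.
\end{proof}

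\subsection{The exponential term}

Here we construct two norms that $\mu$ cannot tell apart.

\begin{proposition}\label{prop:exp}
If $n^{-2}\le\eps\le1$, then $m_n(\mathcal S,1+\eps)\ge ce^{c/\sqrt\eps}$.
\end{proposition}

\begin{proof}
Let $\mu$ be a $(1+\eps)$-model for $\mathcal S$ with support $G$. We may assume that $K=\lfloor1/(64\sqrt\eps)\rfloor\ge1$. Note that $4K\le n$. Put $a_{ij}=4K-i+j/n$ for $i\le4K$, and $a_{ij}=0$ otherwise. Then $a(g)$ is non-increasing for every $g$. Define
\[
F(x)=2\sum_{k\le4K}\|x\|_{(k)},\qquad z_j(x)=x^*_{4j-3}-x^*_{4j-2}-x^*_{4j-1}+x^*_{4j},\quad j\le K.
\]
For a non-empty set $\Theta\subseteq\{-1,1\}^K$ let
\[
\|x\|_\Theta=F(x)+\max_{\theta\in\Theta}\sum_j\theta_jz_j(x).
\]
This is a symmetric norm, because for each $\theta$ the coefficients $2(4K+1-i)\pm1$ of $x_i^*$, $i\le 4K$, are positive and non-increasing. We have $F(a(g))\le128K^3$ and
\[
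z_j:=z_j(a(g))=\big(g(4j-3)-g(4j-2)-g(4j-1)+g(4j)\big)/n\in[-2,2].
\]
Exchanging two values of $g$ preserves $\Pro$. Exchanging the last two values in $z_j$ shows that $\E|z_j|\ge\E|g(1)-g(2)|/n\ge1/4$. Exchanging the first two as well changes the sign of $z_j$. So the law of $(z_j)_j$ is invariant under all sign changes, and the usual bound for maxima of Rademacher sums gives
\[
\E\max_{\theta\in\Theta}\sum_j\theta_jz_j\le2\sqrt{2K\log|\Theta|}.
\]

Let $\Theta$ consist of one sign vector of $(z_j(a(g)))_j$ for each $g\in G$. The norms belonging to $\Theta$ and to $\{-1,1\}^K$ agree at $a(g)$ for all $g\in G$. Applying \eqref{eq:model} to both, we find
\[
\E F(a(g))+K/4\le(1+\eps)^2\big(\E F(a(g))+2\sqrt{2K\log|G|}\big).
\]
Since $3\eps\cdot128K^3\le K/8$, it follows that $\log|G|\gtrsim K$.
\end{proof}

\subsection*{Proof of the lower estimate in Theorem \ref{thm:main}}

Proposition \ref{prop:exp} gives the second term. It also gives the first if $\eps<(\log n)^{-3}$, since then $n\le\exp(\eps^{-1/3})$. Proposition \ref{prop:twologs} covers $(\log n)^{-3}\le\eps\le1/200$. For larger $\eps$ we use the lower estimate of Theorem \ref{thm:lorentz} with $p=D=2$ and $q=\infty$. Its proof in Section \ref{sec:lorentz} depends only on Subsection \ref{sub:key}. \qed

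\section{The upper bounds}\label{sec:upper}

Let $g_1,\dots,g_m$ be independent and uniformly distributed on $\Omega$, and write $\E_mf=\frac1m\sum_if(g_i)$.

\subsection{Two valued matrices}

\begin{lemma}\label{lem:bernstein}
Let $\lambda=|S|/n>0$, and let $f:\Omega\to\R$ satisfy $|f|\le|X_S/\lambda-1|$. Then, for $0<\delta\le1$,
\[
\bP(|\E_mf-\E f|>\delta)\le4e^{-cm\lambda\delta^2}.
\]
\end{lemma}

\begin{proof}
Let $\lambda\ge1$. Split $\lambda f$ according to whether $|X_S-\lambda|\le\lambda$ or not. By \eqref{eq:chatterjee}, the two parts have tails bounded by $2e^{-u^2/(6\lambda)}$ and $2e^{-u/6}$. We apply the Hoeffding and Bernstein inequalities \cite[Sections 2.6 and 2.8]{V}. The empirical means of the parts deviate by $\lambda\delta/2$ with probabilities at most $2e^{-cm\lambda\delta^2}$ and $2e^{-cm\min(\lambda^2\delta^2,\lambda\delta)}$, which suffices.

Let $\lambda<1$. By \eqref{eq:factorial}, $\E(2^{X_S}-1)\le e^{e\lambda}-1\le C\lambda$. Hence $\E|\lambda f|^k\le C^kk!\,\lambda$ for $k\ge2$, and the moment form of Bernstein's inequality \cite[Theorem 2.10]{BLM} gives the claim.
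\end{proof}

\begin{lemma}\label{lem:sets}
Let $0<\delta\le1$ and $m\ge C\delta^{-2}n\log n$. With probability at least $9/10$,
\[
|(\E_m-\E)\min(X_S,k)|\le\delta\min(|S|/n,k)\qquad\text{for all $S$ and all }1\le k\le n.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:min}, Lemma \ref{lem:bernstein} applies to $f=\min(X_S,k)/\min(\lambda,k)-1$. There are at most $n^{2j}$ sets of $j$ cells. So the probability of failure is at most $\sum_{j\ge1}4n^{2j+1}e^{-cm\delta^2j/n}\le1/10$.
\end{proof}

\begin{proof}[Proof of the upper estimates in Theorem \ref{thm:order}]
On the event of Lemma \ref{lem:sets}, \eqref{eq:layer} and \eqref{eq:lppused} give
\[
|(\E_m-\E)\|a(g)\|_{(k)}|\le\delta A_k\le800\,\delta\,\E\|a(g)\|_{(k)}
\]
for all $a$ and $k$. Taking $\delta=\eps/1600$ gives a $(1+\eps)$-model, for any $0<\eps\le1$.
\end{proof}

\subsection{Reduction to Lipschitz functions}

We turn to Theorem \ref{thm:main}. It suffices to obtain a relative error $C\eps$ when $\eps$ is smaller than an absolute constant and $\eps^{-1/4}$ is dyadic. Put
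\[
L=\eps^{-1/2},\qquad T=\eps^{-3}.
\]

We first round the entries to geometric levels, a standard device for symmetric norms (see, e.g., \cite{BBCKY}). Call a matrix \emph{rounded} if its largest entry is $1$ and each non-zero entry is an integer power of $1+\eps$ that is at least $\eps/n^2$. The entries can then take $\nu\le C\eps^{-2}\log n$ values, so rounded matrices have at most $(n^2+1)^\nu$ different rearrangements $s$. If $a$ has largest entry $1$, there is a rounded $a'$ with $a'\le a\le(1+\eps)a'+2\eps/n^2$ entrywise. The additive term changes a symmetric norm of $a(g)$ by at most $2\eps\|e_1\|/n\le2\eps\,\E\|a'(g)\|$, where $e_1$ is the first unit vector. Thus it is enough to treat rounded matrices.

For $u>0$ define $Z^{(u)}:\Omega\to\ell_\infty^n$ by
\[
Z^{(u)}_k=\frac1{A_k}\Big(\sum_{t\le u}\Delta_t\min(X_t,k)+\sum_{t>u}\Delta_t\min(t,k)\Big),
\]
and let $Z=Z^{(n)}$. Thus $Z_k(g)=\|a(g)\|_{(k)}/A_k$. The vector $y=\E\,a(g)^*$ is non-increasing, and $\|y\|_{(k)}\ge A_k/800$ by \eqref{eq:lppused}. If $\delta=\|Z(g)-Z(g')\|_\infty$, then $\|a(g)\|_{(k)}\le\|a(g')^*+800\delta y\|_{(k)}$ for all $k$. By Ky Fan's principle and convexity, every symmetric norm satisfies
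\[
\|a(g)\|\le\|a(g')\|+800\,\delta\,\E\|a(\cdot)\|.
\]
Hence $\|a(g)\|/(800\,\E\|a(\cdot)\|)$ is a $1$-Lipschitz function of $Z(g)$, and it extends to a $1$-Lipschitz function on $\ell_\infty^n$. It remains to find a sample for which
\begin{equation}\label{eq:goal}
|(\E_m-\E)\varphi(Z)|\le C\eps
\end{equation}
for all rounded matrices and all $1$-Lipschitz $\varphi:\ell_\infty^n\to\R$.

The next lemma is the only step that needs $n\log^2n$ maps.

\begin{lemma}\label{lem:tail}
If $m\ge\eps^{-2}n\log^2n$, then with probability at least $9/10$ all rounded matrices satisfy $(\E_m+\E)\|Z-Z^{(T)}\|_\infty\le C\eps$.
\end{lemma}

\begin{proof}
We may assume $T<n$. For dyadic $K\in[T,n)$ let $U_K$ be the maximum of $|X_t/t-1|$ over the integers $t\in[K,\min(2K,n)]$, and let $U=\max_KU_K$. By \eqref{eq:min} and the monotonicity of $X_t$,
\[
\|Z-Z^{(T)}\|_\infty\le\max_{t>T}|X_t/t-1|\le2U+1/T.
\]
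The function $\psi(u)=u^2/(1+u)$ is convex and increasing on $[0,\infty)$. By \eqref{eq:chatterjee}, $\Pro(|X_t/t-1|\ge u)\le2e^{-t\psi(u)/4}$. Integrating and summing over $t$, we obtain
\[
\E e^{K\psi(U_K)/8}\le3(K+1)\le6K.
\]
The function $U_K$ depends on at most $2Kn$ values of $h$, so there are at most $n^{4Kn}$ such functions. By Markov's inequality, each of them violates
\[
\E_m\psi(U_K)\le\frac{8\log(6K)}K+\frac{40\,n\log n}m
\]
with probability at most $n^{-5Kn}$. Thus, with probability at least $9/10$, this holds for all $K$ and $h$. Then
\[
\psi(\E_mU)\le\sum_K\E_m\psi(U_K)\lesssim\frac{\log T}T+\frac{n\log^2n}m\lesssim\eps^2,
\]
and so $\E_mU\lesssim\eps$. By Jensen's inequality, the same bounds hold for $\E$.
\end{proof}

For $Z^{(T)}$ we reveal the cells one at a time.

\begin{lemma}\label{lem:chain}
Let $\mathcal F$ be a finite set of pairs $(s,\varphi)$, where $s$ is the rearrangement of a rounded matrix and $\varphi$ is $1$-Lipschitz. Suppose that
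\[
m\ge C\eps^{-2}\log^2(1/\eps)\big(n\log n+\eps^{-1}\log|\mathcal F|\big).
\]
With probability at least $8/10$, we have $|(\E_m-\E)\varphi(Z^{(T)})|\le C\eps$ for all $(s,\varphi)\in\mathcal F$ and all $h$.
\end{lemma}

\begin{proof}
Let $f_t=\varphi(Z^{(t)})-\varphi(Z^{(t-1/n)})$, where $Z^{(0)}=(1,\dots,1)$. By \eqref{eq:min},
\[
|f_t|\le\omega_t|X_t/t-1|,\qquad\omega_t:=\Delta_t\max_k\frac{\min(t,k)}{A_k}.
\]
We have $\sum_{t\le1}\omega_t\le1$. Also $\sum_{K<t\le2K}\omega_t\le2$ for every $K$, because $A_k\ge\min(K,k)\sum_{K<t\le2K}\Delta_t$. Hence $\sum_{t\le T}\omega_t\lesssim\log(1/\eps)$.

The function $f_t$ is determined by $(s,\varphi)$ and the first $tn$ values of $h$. Let $\delta=\eps/\log(1/\eps)$. By Lemma \ref{lem:bernstein}, all these functions with $\eps<t\le T$ satisfy $|(\E_m-\E)f_t|\le\delta\omega_t$, except with probability
\[
\sum_{t>\eps}4|\mathcal F|\,n^{2tn}e^{-cmt\delta^2}\le1/10.
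\]
Summing over $t$ bounds the deviation of $\varphi(Z^{(T)})-\varphi(Z^{(\eps)})$ by $C\eps$.

For $\varphi(Z^{(\eps)})$ we work on the event of Lemma \ref{lem:sets} with accuracy $\eps$. Let $\widetilde Z$ arise from $Z^{(\eps)}$ on replacing $\min(X_t,k)$ by $\min(X_t,1)$. Then
\[
\|Z^{(\eps)}-\widetilde Z\|_\infty\le A_1^{-1}\sum_{t\le\eps}\Delta_t(X_t-1)_+.
\]
For $t\le\eps$, \eqref{eq:factorial} gives $\E(X_t-1)_+\le4t^2\le4\eps t$. Since $(X_t-1)_+=\min(X_t,n)-\min(X_t,1)$, we also have $\E_m(X_t-1)_+\le6\eps t$. As $\sum_{t\le1}t\Delta_t\le A_1$, passing to $\widetilde Z$ costs at most $10\eps$.

The sequence $(\min(X_t,1))_{t\le\eps}$ has the form $(0,\dots,0,1,\dots,1)$. By telescoping,
\[
\varphi(\widetilde Z)=\beta_0+\sum_{t\le\eps}\beta_t\min(X_t,1)
\]
with coefficients that do not depend on $g$ and satisfy $|\beta_t|\le\Delta_t/A_1$ for $t>0$. Hence $|(\E_m-\E)\varphi(\widetilde Z)|\le\eps$.
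\end{proof}

\subsection{An entropy estimate}

To obtain a small family $\mathcal F$, we approximate $Z^{(T)}$ by a vector with few values. Bounded convex Lipschitz functions on an interval have $\eps$-entropy of order $L$ \cite{BS,Br}. Using this at each dyadic scale would lose a factor $\log(1/\eps)$ in the exponent. We therefore adapt the usual dyadic proof of that bound, and show that only the scales close to $L$ matter.

\begin{lemma}\label{lem:block}
Let $K\ge\sqrt L$ be dyadic and $\kappa=\max(K/L,L/K)$. Let $b$ be a matrix with entries in $[0,1]$, at most $2Kn$ of them non-zero. There is a set $Q_b\subset\ell_\infty^n$, depending only on $K$, $\eps$ and the rearrangement of $b$, such that
\[
\log|Q_b|\lesssim L\kappa^{-1/20}+\log L
\]
and $(\|b(g)\|_{(k)})_k$ is within $C\eps K$ of $Q_b$ with probability at least $1-Ce^{-\sqrt L/10}$.
\end{lemma}

\begin{proof}
Let $H(u)=\sum_i(b_{ig(i)}-u)_+$ for $0\le u\le1$. Since
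\[
\|b(g)\|_{(k)}=\min_{0\le u\le1}(ku+H(u)),
\]
it suffices to approximate $H$ uniformly. By \eqref{eq:chatterjee}, outside an event of probability $2e^{-K/10}$ the vector $b(g)$ has at most $3K$ non-zero coordinates. We assume this from now on. Then $H$ is $3K$-Lipschitz, so it is within $3\eps K$ of its piecewise linear interpolant at the multiples of $L^{-2}$. This interpolant equals
\begin{equation}\label{eq:faber}
H(0)(1-u)-\sum_{M<L^2}\frac1{4M}\sum_{j=1}^My_{M,j}\Lambda_{M,j}(u),\qquad y_{M,j}=\sum_i\Lambda_{M,j}(b_{ig(i)}).
\end{equation}
Here $M$ is dyadic and $\Lambda_{M,j}$ is the symmetric tent function of height one on $[\frac{j-1}M,\frac jM]$. Rounding $H(0)$ down to a multiple of $\eps K$ leaves $3L^2+1$ possibilities for it.

Fix $M$, write $y=(y_{M,j})_j$, and put
\[
\rho=\max(M/L,L/M),\qquad\sigma=\eps KM\rho^{-1/4},\qquad B=5K/\sigma=5L^2\rho^{1/4}/M.
\]
Let $y^0=0$ if $K\le L$, and $y^0=\E y$ otherwise. This vector depends only on the rearrangement of $b$. Let $z\in\mathbb Z^M$ be $(y-y^0)/\sigma$ rounded towards zero. Replacing $y$ by $y^0+\sigma z$ for all $M$ changes \eqref{eq:faber} by at most $\sum_M\eps K\rho^{-1/4}\lesssim\eps K$. It remains to count the possible $z$.

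The number of points of $\mathbb Z^M$ with $\ell_1$ norm at most $B$ is one if $B<1$, and at most $2^{\min(M,B)}\binom{M+\lfloor B\rfloor}M$ otherwise. For all $M$ and $B$, its logarithm is thus at most
\begin{equation}\label{eq:count}
CM^\theta B^{1-\theta},\qquad1/4\le\theta\le3/4.
\end{equation}
We have $\|y\|_1\le3K$ and $\|\E y\|_1\le2K$, so $\|z\|_1\le B$. Take $\theta=3/4$ if $M\le L$, and $\theta=1/4$ otherwise. This bounds the logarithm of the number of possible $z$ by $CL\rho^{-1/4}$. We claim that the bound $CL\kappa^{-1/4}\rho$ holds as well, outside an event of probability $2e^{-L\rho}$.

If $K\le L$, then $z$ has at most $3K$ non-zero coordinates. Apply \eqref{eq:count} with $\theta=1/2$, first to the indicator of the support and then to the values. This gives $C(\sqrt{KM}+\sqrt{KB})\lesssim L\kappa^{-1/2}\rho$.

If $K>L$, we show that
\begin{equation}\label{eq:fluct}
\|y-\E y\|_1\le16\sqrt{KL\rho}
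\end{equation}
outside an event of probability $2e^{-L\rho}$. This is clear if $L\rho\ge K$. Otherwise, \eqref{eq:chatterjee} applies to the sum of any subset of the coordinates of $y$, whose mean is at most $2K$. Such a sum deviates from its mean by $8\sqrt{KL\rho}$ with probability at most $2e^{-2L\rho}$. There are $2^M\le e^{L\rho}$ subsets, and \eqref{eq:fluct} follows. It gives $\|z\|_1\lesssim B\sqrt{\rho/\kappa}$, and \eqref{eq:count} with $\theta=1/2$ proves the claim.

Each dyadic value of $\rho$ occurs at most twice. Hence
\[
\sum_M\min(\rho^{-1/4},\kappa^{-1/4}\rho)\lesssim\kappa^{-1/20},\qquad\sum_Me^{-L\rho}\lesssim e^{-L},
\]
and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:code}
For each rearrangement $s$ of a rounded matrix there is a set $Q\subset\ell_\infty^n$ with $|Q|\le e^{CL}n^{1/4}$ such that $\E\dist(Z^{(T)},Q)\le C\eps$ for all $h$.
\end{proposition}

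\begin{proof}
We split $\sum_{t\le T}\Delta_t\min(X_t,k)$ into the part $t\le\sqrt L$ and dyadic blocks.

Let $n_0=30\sqrt L$. We approximate the first part by $\sum_{t\le\sqrt L}\Delta_t\min(X_t,k,n_0)$. If $\Delta_t>0$, then $X_t$ counts the coordinates of $a(g)$ that are at least $s(tn)$. So the approximating vector is determined by $s$ and the $\min(n_0,n)$ largest coordinates of $a(g)$. It takes at most $\nu^{n_0}$ values, and
\[
n_0\log\nu\le CL+(\log\log n)^2\le CL+\tfrac14\log n.
\]
For $t\le\sqrt L$, \eqref{eq:factorial} gives
\[
\E(X_t-n_0)_+\le\E\binom{X_t}{n_0+1}\le et\,e^{-n_0}\lesssim\eps\min(t,1).
\]
After division by $A_k\ge A_1$, the expected error in $\ell_\infty^n$ is therefore at most $C\eps$.

Now let $K$ be dyadic with $\sqrt L\le K<\min(T,n)$ and $\Gamma_K:=\sum_{K<t\le2K}\Delta_t>0$. The block $K<t\le2K$ contributes $\Gamma_K\|b(g)\|_{(k)}$, where
\[
b=\Gamma_K^{-1}\sum_{K<t\le2K}\Delta_t\one_{S_t}.
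\]
Lemma \ref{lem:block} applies to $b$, whose rearrangement depends only on $s$. With probability at least $1-2e^{-K/20}$ we have $X_K\ge K/2$, and then $\|b(g)\|_{(k)}=k$ for $k\le K/2$. In each element of $Q_b$, replace the $k$-th coordinate by $k$ for all $k\le K/2$. Add the zero vector, and call the resulting set $Q_K$. The error
\[
E_K=\min_{x\in Q_K}\max_k\frac{|\,\|b(g)\|_{(k)}-x_k|}{\min(K,k)}
\]
is at most $C\eps$ outside an event of probability $Ce^{-\sqrt L/20}$. It is always at most $1+X_{2K}/K$, whose second moment is bounded by \eqref{eq:factorial}. There are at most $C\log L$ blocks, so the Cauchy--Schwarz inequality gives $\E\max_KE_K\lesssim\eps$. Since $\sum_K\Gamma_K\min(K,k)\le A_k$, the blocks cause an error of at most $\max_KE_K$ in $Z^{(T)}$.

Let $Q$ consist of the vectors obtained by inserting all these approximations into the definition of $Z^{(T)}$. The bound on $|Q|$ follows from $\sum_K\log|Q_K|\lesssim L+\log^2L\lesssim L$.
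\end{proof}

\subsection*{Conclusion of the proof of Theorem \ref{thm:main}}

We use a bracketing argument. For each $s$ take $Q$ from Proposition \ref{prop:code}. Since $\sum_t\Delta_t=1$ and $A_k\ge1/n$, the vector $Z^{(T)}$ lies in $[0,n^2]^n$. By truncation we may assume that $Q$ does too. For a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$ put
\[
\varphi^+(z)=\min_{x\in Q}\big(\eps\lceil\varphi(x)/\eps\rceil+\|z-x\|_\infty\big).
\]
This function is $1$-Lipschitz, and $\varphi\le\varphi^+\le\varphi+\eps+2\dist(\cdot,Q)$. For each $s$ there are at most $(3n^2/\eps)^{|Q|}$ such functions. Hence the set $\mathcal F$ of all pairs $(s,\varphi^+)$ satisfies $\log|\mathcal F|\le e^{CL}\sqrt n$. On the event of Lemma \ref{lem:chain},
\[
\E_m\varphi(Z^{(T)})\le\E_m\varphi^+(Z^{(T)})\le\E\varphi^+(Z^{(T)})+C\eps\le\E\varphi(Z^{(T)})+C\eps.
\]
Applying this also to $-\varphi$ and using Lemma \ref{lem:tail}, we obtain \eqref{eq:goal} with probability at least $7/10$, provided that
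\[
m\ge C\big(\eps^{-2}n\log^2n+\eps^{-2}\log^2(1/\eps)\,n\log n+e^{CL}\sqrt n\big).
\]
The last term is at most $n+e^{2CL}$. The middle term is at most the first if $\log^2(1/\eps)\le\log n$, and at most $e^{CL}$ otherwise. This proves the upper estimate. \qed

\section{An application to Lorentz norms}\label{sec:lorentz}

In this section constants may depend on $p$ and $q$, and in the lower estimates also on $D$. By Hardy's inequality,
\begin{equation}\label{eq:hardy}
\|x\|_{p,q}\simeq\Big(\sum_kk^{q/p-1}(x_k^*)^q\Big)^{1/q},\qquad\|x\|_{p,\infty}\simeq\max_kk^{1/p}x_k^*.
\end{equation}
In particular, a vector with $k$ ones and $n-k$ zeros has norm of order $k^{1/p}$.

\subsection*{Proof of the lower estimates in Theorem \ref{thm:lorentz}}

Let $\mu$ be a $D$-model for $\|\cdot\|_{p,q}$ with $dn$ atoms. As before, we may assume that $n$ is large and $d\le\sqrt n$. We shall use $|u^{1/p}-v^{1/p}|\le|u-v|^{1/p}$ to take roots in Lemmas \ref{lem:tilt} and \ref{lem:scales}.

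First let $\zeta=1/\theta$ with probability $\theta$, and $\zeta=0$ otherwise. If \eqref{eq:budget} holds with $\beta=1$, take $S$ from Lemma \ref{lem:tilt}, using all light cells and $K=\lceil\sqrt n\rceil$. Applying \eqref{eq:model} to $\one_S$ gives
\[
c\le\bE\int N^{1/p}\dif\mu\le\theta^{1-1/p}D^{1/p}+o(1),
\]
where $c$ does not depend on $\theta$. This is false for a small constant $\theta$. Hence $d\gtrsim\log n$.

Now let $q>p$ and $\eta=AR^{p/q}$, where $A$ is a large constant. For large $n$ we have $\eta\le R$. Suppose that \eqref{eq:small} holds, and apply Lemma \ref{lem:scales}. Testing \eqref{eq:model} on $\one_{B_r}$ gives $\bE N_r(\gamma)^{1/p}\ge c$. Since $\bE(1+\eta\xi_r)^{1/p}\le2$, independence yields $\bE Y_r^{1/p}\ge c$.

Let $a=\sum_rK_r^{-1/p}\one_{B_r}$. By \eqref{eq:true} and \eqref{eq:hardy}, $\bE\,\E\|a(g)\|_{p,q}\lesssim R^{1/q}$. On the other hand, $\|a(\gamma)\|_{p,q}\gtrsim N_r(\gamma)^{1/p}$ for every $r$, and so
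\[
\bE\|a(\gamma)\|_{p,q}\gtrsim(1+\eta)^{1/p}\sum_{r\le R}\bP(\tau=r)\,\bE Y_r^{1/p}-o(1)\gtrsim A^{1/p}R^{1/q}.
\]
The constants do not depend on $A$, so this contradicts \eqref{eq:model} when $A$ is large. Therefore $d\gtrsim R\log n/(\eta\log(1+\eta))$. This is the asserted bound, both for finite $q$ and for $q=\infty$. \qed

\subsection*{Proof of the upper estimates in Theorem \ref{thm:lorentz}}

The case $q=\infty$ follows from the upper estimate in Theorem \ref{thm:main}. Let $q<\infty$ and $m\ge Cn\log n$. We first choose the sample.

Put $\Psi(u)=u\log u$ for $u\ge e^4$, and $\Psi(u)=0$ otherwise. Let $\lambda=|S|/n\ge1$. For $k\ge e^4\lambda$, \eqref{eq:factorial} gives $\Pro(X_S=k)\le(e^2\lambda/k)^k\le(k/\lambda)^{-k/2}$. Thus
\[
\E e^{\lambda\Psi(X_S/\lambda)/4}\le1+\sum_{k\ge1}e^{-k}\le2.
\]
By Markov's inequality and a union bound, with probability at least $9/10$ all such sets satisfy
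\begin{equation}\label{eq:llogl}
\E_m\Psi(X_S/\lambda)\le\frac3\lambda+\frac{12\,n\log n}m.
\end{equation}
Fix a sample for which this holds, together with the conclusion of Lemma \ref{lem:sets} for $\delta=1/1600$. Let $\E'$ be either $\E$ or $\E_m$. In both cases we have \eqref{eq:llogl} for $\E'$, as well as $\E'X_S\le2|S|/n$ and $\E'\|a(g)\|_{(k)}\ge A_k/1600$.

Let $a\ne0$, and let $K$ run through the dyadic numbers less than $n$. It suffices to show that, for $m$ of the asserted order,
\[
\E'\|a(g)\|_{p,q}\simeq\Phi:=A_1+\Big(\sum_KK^{q/p}s(Kn)^q\Big)^{1/q}.
\]
The estimate from below follows from Minkowski's inequality and $A_k/k\ge s(kn)$.

For the estimate from above, the cells of $S_1$ contribute at most $CA_1$, by the triangle inequality. The coordinates of $a(g)$ coming from the cells $h(j)$ with $Kn<j\le2Kn$ are at most $s(Kn)$, and they occupy positions up to $X_{2K}$ in $a(g)^*$. Put
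\[
r=q/p,\qquad N_K=X_{2K}/\min(2K,n),\qquad\alpha_K=K^{q/p}s(Kn)^q/\Phi^q.
\]
Then $\sum_K\alpha_K\le1$, and by \eqref{eq:hardy} it remains to prove
\begin{equation}\label{eq:last}
\E'\Big(\sum_K\alpha_KN_K^r\Big)^{1/q}\le C.
\end{equation}
If $q\le p$, this follows from Jensen's inequality and $\E'N_K\le2$.

Let $q>p$. For non-negative numbers $z_K$, separating those below and above one gives
\[
\Big(\sum_Kz_K^r\Big)^{1/q}\le1+\Big(\sum_Kz_K^r\Big)^{1/r}\le2+\sum_K\min(z_K^r,z_K).
\]
Moreover, for $0<\alpha\le1$ and $u\ge0$,
\[
\min(\alpha u^r,\alpha^{1/r}u)\lesssim\alpha+\frac{\alpha^{1/r}}{\log(e/\alpha)}\Psi(u).
\]
This is clear for $u<e^4$. For $u\ge\max(e^4,\alpha^{-1/(2r)})$ we have $\log u\gtrsim\log(e/\alpha)$. In the remaining case, $\alpha u^{r-1}\le\alpha^{1/r}\alpha^{(r-1)/(2r)}\lesssim\alpha^{1/r}/\log(e/\alpha)$.

By \eqref{eq:llogl} and $\sum_K1/K\le2$, the left side of \eqref{eq:last} is therefore at most
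\[
C+C\,\frac{n\log n}m\sum_{K:\,\alpha_K>0}\frac{\alpha_K^{1/r}}{\log(e/\alpha_K)}.
\]
There are at most $C\log n$ terms, and at most $\sqrt{\log n}$ of them have $\alpha_K>1/\sqrt{\log n}$. Applying H\"older's inequality to these and to the others separately, we bound the sum by $C(\log n)^{1-p/q}/\log\log n$. Thus \eqref{eq:last} holds once $m\ge Cn(\log n)^{2-p/q}/\log\log n$. \qed

\end{document}
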